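# Learning Halfspaces with Malicious Noise by One Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Klivans, Long and Servedio on learning origin-centered halfspaces from corrupted data. A single $\mathrm{poly}(n,1/\epsilon)$-time algorithm reaches error $\epsilon$ at noise rate $\eta=\Omega(\epsilon^2)$ in each of their three settings:

– malicious noise under the uniform distribution, where their rate is $\Omega(\epsilon^2/\log(n/\epsilon))$;

– malicious noise under any isotropic log-concave distribution, where their rate is $\Omega(\epsilon^3/\log(n/\epsilon))$;

– adversarial label noise under any isotropic log-concave distribution, where their rate is $\Omega(\epsilon^2/\log(1/\epsilon))$.

The algorithm reweights one sample until no direction has a large second moment, and then solves one linear program. It uses no boosting, localization or reconstruction from Chow parameters. Equal and better noise rates are known through longer arguments; our contribution is the proof.

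## 1 Introduction

An *origin-centered halfspace* is a function $f(\mathbf x)=\mathrm{sign}(\mathbf u\cdot\mathbf x)$, where $\mathbf u\in\mathbf R^n$ is a unit vector. Given correctly labeled examples, one can learn such a function by linear programming. We show that under isotropic log-concave distributions a linear program still suffices when an adversary has tampered with the data, provided that the examples are first reweighted.

**Malicious Noise.** In Valiant's model [19], an adversary answers each request for an example with probability $\eta$, and may then choose both the point and its label. The other requests return $(\mathbf x,f(\mathbf x))$ with $\mathbf x$ drawn from a distribution $\mathcal D$. Kearns and Li [11] showed that error $\epsilon$ is in general attainable only when $\eta=O(\epsilon)$. For uniform and isotropic log-concave $\mathcal D$, Klivans, Long and Servedio [12] gave the first efficient algorithms whose tolerable noise rate decays only logarithmically with $n$.

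We work with a more powerful adversary, essentially the one in the *nasty noise* model [3]. Let $\mathbf x_1^*,\dots,\mathbf x_m^*$ be independent draws from $\mathcal D$. A random sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$, which may depend on these draws in any way, is an *$\eta$-corrupted sample* if the set of dirty indices

$$B=\{i:(\mathbf x_i,y_i)\ne(\mathbf x_i^*,f(\mathbf x_i^*))\}$$

satisfies $\mathbf E|B|\le\eta m$. We write $\mathrm{err}(\mathbf w)=\Pr_{\mathbf x\sim\mathcal D}[\mathrm{sign}(\mathbf w\cdot\mathbf x)\ne f(\mathbf x)]$.

### 1.1 Main Results

**Theorem 1.** *There are an absolute constant $c>0$ and a $\mathrm{poly}(n,1/\epsilon)$-time algorithm with the following property. Let $\mathcal D$ be isotropic log-concave on $\mathbf R^n$, let $f$ be an origin-centered halfspace, and let $0<\epsilon<1$ and $\eta\le c\epsilon^2$. Given an $\eta$-corrupted sample of size $m=O(n^2+n/\epsilon^2)$, the algorithm outputs, with probability at least $7/10$, a unit vector $\mathbf w$ with $\mathrm{err}(\mathbf w)\le\epsilon$.*

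Diakonikolas, Kane and Stewart [7] obtained this noise rate earlier, for halfspaces with arbitrary thresholds. Theorem 1 has the following consequences.

**Theorem 2.** *Origin-centered halfspaces can be learned to accuracy $1-\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$ at noise rate $\eta=\Omega(\epsilon^2)$ in each of these settings:*

*(a) malicious noise, under the uniform distribution on the unit sphere or ball;*

*(b) malicious noise, under any isotropic log-concave distribution;*

*(c) adversarial label noise, under any isotropic log-concave distribution.*

Parts (a), (b) and (c) imply Theorems 1, 2 and 3 of [12], respectively. Each gains a logarithmic factor, and (b) also gains a factor of $1/\epsilon$. Awasthi, Balcan and Long [1] reached the optimal rate $\Omega(\epsilon)$ in these settings (see also Shen [15]). We do not recover that rate.

### 1.2 Techniques

**Earlier Proofs.** The proofs just cited all combine outlier removal with a second iterative procedure in the log-concave case. In [12] this is smooth boosting: outliers are removed afresh in every round, and the removal is analyzed under the booster's skewed distributions. In [1] it is localization: outlier removal and hinge loss minimization are repeated in shrinking bands, which requires estimates for $\mathcal D$ conditioned on a band. In [7], a filter based on tail bounds estimates the Chow parameters to within $O(\eta\log(1/\eta))$, and a reconstruction algorithm such as that of [4] turns them into a hypothesis. Our proof needs no second procedure, and its outlier removal is analyzed using second moments alone.

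**Outlier Removal.** We keep a central idea of [12]: once the sample has bounded second moment in every direction, Cauchy–Schwarz limits the effect of the dirty points on an average to $O(\sqrt\eta)$. As in [1], we lower weights instead of deleting points. Our update rule and its analysis are the standard filter of robust statistics [6, 17, 8]. We include the few lines of proof.

**Comparing Two Losses.** We then minimize the weighted Perceptron loss $L(\mathbf w)$, the weighted average of $\max\{0,-y\,\mathbf w\cdot\mathbf x\}$. On clean data the target has loss zero, and a unit vector $\mathbf w$ has loss $\Omega(\mathrm{err}(\mathbf w)^2)$. Noise changes each loss by $O(\sqrt\eta)$, which by itself would allow only $\eta\approx\epsilon^4$. However, noise changes the *difference* $L(\mathbf w)-L(\mathbf u)$ by only $O(\sqrt\eta\,\|\mathbf w-\mathbf u\|)$, and $\|\mathbf w-\mathbf u\|=O(\mathrm{err}(\mathbf w))$. A minimizer of $L$ on the unit sphere therefore has error $O(\sqrt\eta)$, up to sampling error.

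The closest precedent for this comparison is the work of Ji, Ahn, Awasthi, Kale and Karp [10] on label noise. They use it to analyze the Perceptron loss on a domain obtained from a preliminary logistic regression. Outlier removal has also been combined with the hinge loss under a margin assumption [16] and, over several rounds, on the hypercube [5].

**Replacing the Sphere by a Hyperplane.** Minimization over the sphere is not a convex problem. We minimize instead over the hyperplane $\mathbf v\cdot\mathbf w=1$, where $\mathbf v$ is the weighted average of the vectors $y\mathbf x$. After rescaling to unit length, the minimizer satisfies $L(\mathbf w)\le(1+O(\|\mathbf w-\mathbf u\|))L(\mathbf u)$. Since $L(\mathbf u)=O(\sqrt\eta)$, the extra cost has the same order as the noise term already present. This observation is what allows a single linear program to finish the job. Normalizations of this kind are familiar from discriminant analysis [9] and one-bit compressed sensing [14].

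**Organization.** Section 2 proves Theorem 1, and Section 3 deduces Theorem 2. Appendix A states the two classical facts that we use: basic bounds for log-concave densities (Fact 1) and the VC theorem for halfspaces (Fact 2). Neither concerns noise.

## 2 Isotropic log-concave distributions and corrupted samples

Put $\mathbf z_i=y_i\mathbf x_i$ and $\mathbf z_i^*=f(\mathbf x_i^*)\mathbf x_i^*$. Then $\mathbf z_i=\mathbf z_i^*$ for $i\notin B$, and $\mathbf u\cdot\mathbf z_i^*\ge0$ for all $i$. Let $\ell(t)=\max\{0,-t\}$. We take $m=\lceil C(n^2+n/\epsilon^2)\rceil$ for a sufficiently large absolute constant $C$.

### 2.1 The Algorithm: Reweighting and Linear Programming

1. Set $q_1=\dots=q_m=1$.

2. While some unit vector $\mathbf a$ has $\sum_i q_i(\mathbf a\cdot\mathbf z_i)^2>4m$, let $\tau=\max_{i:\,q_i>0}(\mathbf a\cdot\mathbf z_i)^2$ and multiply each nonzero $q_i$ by $1-(\mathbf a\cdot\mathbf z_i)^2/\tau$.

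3. With the final weights, define
$$\mathbf v=\frac1m\sum_i q_i\mathbf z_i,\qquad L(\mathbf w)=\frac1m\sum_i q_i\,\ell(\mathbf w\cdot\mathbf z_i).$$
Find $\hat{\mathbf w}$ minimizing $L(\hat{\mathbf w})$ subject to $\mathbf v\cdot\hat{\mathbf w}=1$, and output $\hat{\mathbf w}/\|\hat{\mathbf w}\|$. (If $\mathbf v=0$, output any unit vector.)

The test in Step 2 is a top eigenvector computation for $\sum_i q_i\mathbf z_i\mathbf z_i^{\mathsf T}$. Each pass keeps the weights in $[0,1]$ and sets at least one more of them to zero, so there are at most $m$ passes. Step 3 is a linear program: minimize $\sum_i q_is_i$ subject to $s_i\ge0$, $s_i\ge-\hat{\mathbf w}\cdot\mathbf z_i$ and $\mathbf v\cdot\hat{\mathbf w}=1$. Hence the running time is polynomial. (As is customary with real-valued examples, we treat eigenvector computation and linear programming as exact polynomial-time operations.)

When Step 2 ends, we have

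$$\sum_i q_i(\mathbf a\cdot\mathbf z_i)^2\le4m\|\mathbf a\|^2\qquad\text{for all }\mathbf a\in\mathbf R^n.\tag{1}$$

By Cauchy–Schwarz, this gives $\mathbf a\cdot\mathbf v\le2$ for every unit vector $\mathbf a$, so $\|\mathbf v\|\le2$.

### 2.2 Properties of the uncorrupted sample

The first lemma is well known (see [2]). It says that a vector with small error is close to the target.

**Lemma 1.** *There is an absolute constant $K\ge2$ such that $\|\mathbf w-\mathbf u\|\le K\,\mathrm{err}(\mathbf w)$ for every unit vector $\mathbf w$.*

*Proof.* This is clear for $\mathbf w=\pm\mathbf u$. Otherwise, project onto the plane spanned by $\mathbf u$ and $\mathbf w$. There the two halfspaces disagree on two sectors, each of angle $\theta\ge\|\mathbf w-\mathbf u\|$. These sectors meet the disc of Fact 1(c) in area $r^2\theta$, so $\mathrm{err}(\mathbf w)\ge\kappa r^2\theta$. □

The next lemma contains all of our reasoning about random samples. Let $L^*(\mathbf w)=\frac1m\sum_i\ell(\mathbf w\cdot\mathbf z_i^*)$ be the loss before corruption, and note that $L^*(\mathbf u)=0$.

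**Lemma 2.** *With probability at least $7/10$, all of the following hold:*

*(i) $|B|\le10\eta m$;*

*(ii) $\sum_i(\mathbf a\cdot\mathbf z_i^*)^2\le2m\|\mathbf a\|^2$ for every $\mathbf a\in\mathbf R^n$;*

*(iii) $L^*(\mathbf w)\ge\mathrm{err}(\mathbf w)^2/16$ for every unit vector $\mathbf w$ with $\mathrm{err}(\mathbf w)\ge\epsilon$.*

*Proof.* We show that each part fails with probability at most $1/10$. For (i) this is Markov's inequality.

For (ii), the matrices $\mathbf z_i^*\mathbf z_i^{*\mathsf T}=\mathbf x_i^*\mathbf x_i^{*\mathsf T}$ are independent with mean $I$. Hence, in the Frobenius norm,

$$\mathbf E\Big\|\frac1m\sum_i\mathbf z_i^*\mathbf z_i^{*\mathsf T}-I\Big\|_F^2\le\frac{\mathbf E_{\mathbf x\sim\mathcal D}\|\mathbf x\|^4}{m}\le\frac{24e\,n^2}{m}\le\frac1{10},$$

using Fact 1(d). By Markov's inequality the norm is at most $1$ with probability at least $9/10$, and this implies (ii).

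For (iii), apply Fact 2 to the points $\mathbf z_i^*$ with $\alpha=\epsilon/4$, and suppose that its conclusion holds. Let $\mathbf w$ be a unit vector with $p=\mathrm{err}(\mathbf w)\ge\epsilon$, and let $\mathbf z=f(\mathbf x)\mathbf x$ with $\mathbf x\sim\mathcal D$. By Fact 1(a,b),

$$\Pr[\mathbf w\cdot\mathbf z<-p/4]\ \ge\ \Pr[\mathbf w\cdot\mathbf z<0]-\Pr[|\mathbf w\cdot\mathbf x|\le p/4]\ \ge\ p-p/2.$$

So at least a fraction $p/2-\epsilon/4\ge p/4$ of the indices have $\ell(\mathbf w\cdot\mathbf z_i^*)>p/4$, which gives (iii). □

From now on we fix a sample satisfying (i)–(iii). The rest of the argument is deterministic.

### 2.3 How much weight is lost

**Lemma 3.** *The final weights satisfy $\sum_{i\notin B}(1-q_i)\le|B|$.*

*Proof.* A pass of Step 2 removes total weight $\sum_i q_i(\mathbf a\cdot\mathbf z_i)^2/\tau>4m/\tau$. By (ii), at most $2m/\tau$ of this comes from indices outside $B$. So in every pass these indices lose less weight than the indices in $B$, which have only $|B|$ to lose altogether. □

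### 2.4 Comparing the weighted and uncorrupted samples

Let $\delta=4\sqrt{|B|/m}$. The following lemma bounds the combined effect of the adversary and the reweighting.

**Lemma 4.** *Let $\mathbf a\in\mathbf R^n$, and let $\varphi:\mathbf R^n\to\mathbf R$ satisfy $|\varphi(\mathbf z)|\le|\mathbf a\cdot\mathbf z|$ for all $\mathbf z$. Then*

$$\Big|\frac1m\sum_i q_i\varphi(\mathbf z_i)-\frac1m\sum_i\varphi(\mathbf z_i^*)\Big|\le\delta\|\mathbf a\|.$$

*Proof.* Put $d_i=1$ for $i\in B$ and $d_i=1-q_i$ otherwise. Then $0\le d_i\le1$, Lemma 3 gives $\sum_i d_i\le2|B|$, and

$$\sum_i q_i\varphi(\mathbf z_i)-\sum_i\varphi(\mathbf z_i^*)=\sum_{i\in B}q_i\varphi(\mathbf z_i)-\sum_i d_i\varphi(\mathbf z_i^*).$$

Apply Cauchy–Schwarz to the two sums on the right. By (1), the first has absolute value at most $\sqrt{|B|}\sqrt{4m}\,\|\mathbf a\|$. By (ii), the second has absolute value at most $\sqrt{2|B|}\sqrt{2m}\,\|\mathbf a\|$. These bounds add up to $\delta m\|\mathbf a\|$. □

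### 2.5 Proof of Theorem 1

By (i) we have $\delta\le4\sqrt{10c}\,\epsilon$. Choose $c$ small enough that this forces $\delta<\epsilon/(1040K)$. In particular, $\delta\le1/32$.

We first look at the target. Since $\mathrm{err}(-\mathbf u)=1$, part (iii) gives $\frac1m\sum_i\mathbf u\cdot\mathbf z_i^*=L^*(-\mathbf u)\ge1/16$. Lemma 4 with $\mathbf a=\mathbf u$, applied to $\varphi(\mathbf z)=\mathbf u\cdot\mathbf z$ and to $\varphi(\mathbf z)=\ell(\mathbf u\cdot\mathbf z)$, therefore gives

$$\mathbf v\cdot\mathbf u\ge\frac1{16}-\delta\ge\frac1{32}\qquad\text{and}\qquad L(\mathbf u)\le\delta.\tag{2}$$

Thus $\mathbf u/(\mathbf v\cdot\mathbf u)$ is feasible for the linear program. The objective is nonnegative, so an optimum $\hat{\mathbf w}$ exists.

Let $\mathbf w$ be the output. Then $\mathbf v\cdot\mathbf w>0$ and $\hat{\mathbf w}=\mathbf w/(\mathbf v\cdot\mathbf w)$. Since $L$ is positively homogeneous, optimality gives $L(\mathbf w)/(\mathbf v\cdot\mathbf w)\le L(\mathbf u)/(\mathbf v\cdot\mathbf u)$. Using (2) and $\|\mathbf v\|\le2$, we get

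$$L(\mathbf w)-L(\mathbf u)\ \le\ \frac{L(\mathbf u)}{\mathbf v\cdot\mathbf u}\;\mathbf v\cdot(\mathbf w-\mathbf u)\ \le\ 64\,\delta\,\|\mathbf w-\mathbf u\|.\tag{3}$$

Because $\ell$ is $1$-Lipschitz, Lemma 4 also applies to $\varphi(\mathbf z)=\ell(\mathbf w\cdot\mathbf z)-\ell(\mathbf u\cdot\mathbf z)$ with $\mathbf a=\mathbf w-\mathbf u$. Together with $L^*(\mathbf u)=0$ and (3), it yields

$$L^*(\mathbf w)\ \le\ L(\mathbf w)-L(\mathbf u)+\delta\|\mathbf w-\mathbf u\|\ \le\ 65\,\delta\,\|\mathbf w-\mathbf u\|.\tag{4}$$

Suppose that $\mathrm{err}(\mathbf w)\ge\epsilon$. Then (iii), (4) and Lemma 1 give

$$\frac{\mathrm{err}(\mathbf w)^2}{16}\le65K\delta\,\mathrm{err}(\mathbf w).$$

Hence $\mathrm{err}(\mathbf w)\le1040K\delta<\epsilon$, a contradiction. □

## 3 Malicious noise and adversarial label noise

To prove Theorem 2, we exhibit an $\eta$-corrupted sample in each setting.

**Isotropic log-concave distributions with malicious noise.** We may imagine that the oracle draws $\mathbf x_i^*$ from $\mathcal D$ at every call, and discards it when the adversary answers. Each index lies in $B$ with probability at most $\eta$, so $m$ calls give an $\eta$-corrupted sample. Theorem 1 now gives (b).

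**The uniform distribution.** The uniform distribution on the unit ball becomes isotropic log-concave after scaling by $\sqrt{n+2}$. For the sphere, multiply each received point by an independent copy of the length of a standard Gaussian vector in $\mathbf R^n$. The clean points then become standard Gaussian. Positive scaling changes the value of no origin-centered halfspace, so labels and error rates are preserved in both cases. Thus (a) follows from (b).

**Adversarial label noise.** Here the examples are independent draws from a distribution $P$ whose marginal on $\mathbf R^n$ is $\mathcal D$, and $\Pr_P[y\ne f(\mathbf x)]\le\eta$. Taking $\mathbf x_i^*=\mathbf x_i$ shows that they form an $\eta$-corrupted sample. Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$. We may assume $c\le1$, so for $\eta\le c\epsilon^2/4$ the output satisfies

$$\Pr_P[\mathrm{sign}(\mathbf w\cdot\mathbf x)\ne y]\le\mathrm{err}(\mathbf w)+\eta\le\epsilon$$

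with probability at least $7/10$. This proves (c). □

## 4 Conclusion

All three theorems of [12] follow from one reweighting and one linear program. A second-moment bound on the noise is enough because we apply it in the direction $\mathbf w-\mathbf u$, whose length is at most a constant times the error.

The argument stops at $\eta=\Omega(\epsilon^2)$ because of the square root in Lemma 4. It would be interesting to know whether some algorithm that reweights once and then solves one convex program can attain the rate $\Omega(\epsilon)$ of [1].

## A Definitions and Preliminaries

As in [12], an algorithm *learns to accuracy $1-\epsilon$* if its hypothesis has error at most $\epsilon$ with probability at least $1/2$. A distribution on $\mathbf R^n$ is *isotropic log-concave* if it has mean zero, identity covariance, and a density whose logarithm is concave.

**Fact 1 ([13]).** *There are absolute constants $\kappa,r>0$ such that every isotropic log-concave distribution $\mathcal D$ on $\mathbf R^n$ has the following properties.*

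*(a) Its orthogonal projection onto any subspace is isotropic log-concave on that subspace.*

*(b) If $n=1$, its density is at most $1$.*

*(c) If $n=2$, its density is at least $\kappa$ on the disc of radius $r$ about the origin.*

*(d) $\Pr[\|\mathbf x\|>t\sqrt n]\le e^{1-t}$ for all $t\ge0$. Consequently, $\mathbf E\|\mathbf x\|^4\le n^2\int_0^\infty4t^3e^{1-t}\,dt=24e\,n^2$.*

**Fact 2 ([20]; with this sample size, [18]).** *There is an absolute constant $C_0$ such that the following holds for every distribution on $\mathbf R^n$ and every $0<\alpha<1$. If $m\ge C_0n/\alpha^2$ points are drawn independently, then with probability at least $9/10$, simultaneously for all $\mathbf w\in\mathbf R^n$ and $t\in\mathbf R$, the fraction of the points in $\{\mathbf z:\mathbf w\cdot\mathbf z<t\}$ is within $\alpha$ of the probability of that set.*
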